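# Limits of the Log-Transformation in Conditional Variance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Cheng and Peng (2009) estimate a conditional variance by smoothing logarithms of squared residuals, and suggest that this removes the need for a fourth moment. We determine what any estimator can achieve under the restriction behind their method: the conditional mean of the log squared error is constant, while the error law may otherwise depend on the covariate. We obtain the exact pointwise minimax rate for independent data with a design density bounded away from zero and infinity, $q\in(2,4)$ conditional moments, and mean and log-variance of Hölder orders $\alpha\ge s\ge1$. The rate depends on the mass of the errors near zero. For $\alpha=s=2$, $10/3\le q<4$ and bounded error densities it is $n^{-2/5}(\log n)^{4/5}$, against $n^{-2/5}$ when the mean is known. For more concentrated errors the loss is a power of $n$, and allowing gaps in the design can change the exponent again. Finally, near a regular symmetric error density with four moments, no estimator centered at the kernel-smoothed variance improves on the Fan–Yao asymptotic variance locally uniformly.

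**Keywords.** Conditional variance, heavy tails, inliers, logarithmic potential, log-transformation, minimax lower bound.

**Short title.** Limits of the Log-Transformation.

## 1 Introduction

Suppose that $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair $(X,Y)$ satisfying

$$Y=m(X)+\sigma(X)\,\varepsilon,\qquad E(\varepsilon|X)=0,\quad E(\varepsilon^2|X)=1. \tag{1.1}$$

The problem is to estimate $\sigma^2(x)$ at a given point $x$ when $m$ is unknown.

Fan and Yao (1998) smooth the squared residuals $\widehat r_i=\{Y_i-\widehat m(X_i)\}^2$. Under their conditions, which include a fourth moment, this works asymptotically as well as if $m$ were known. Minimax theory supports that conclusion. If $m$ and $\sigma^2$ have Hölder orders $\alpha$ and $s$ and the fourth moment is bounded, the rate $n^{-s/(2s+1)}$ is attainable once $\alpha\ge s/(4s+2)$; see Wang et al. (2008) for fixed designs and Shen et al. (2020) for random designs. Aronow and Lopatto (2026) and Dobriban et al. (2026) study a constant variance under rough multivariate designs, with error laws that may depend on the covariate. The minimax exponent found in the former paper again assumes bounded fourth moments.

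For heavy tailed errors, Chen, Cheng and Peng (2009) proposed to smooth $\log(\widehat r_i+n^{-1})$, a device that goes back to Harvey (1976) in parametric models. Calling the resulting curve $\widehat\nu$, they set

$$\widehat\sigma^2(x)=e^{\widehat\nu(x)}\,\frac1n\sum_{i=1}^n\widehat r_i\,e^{-\widehat\nu(X_i)}. \tag{1.2}$$

The regression function $\nu$ of $\log\{Y-m(X)\}^2$ equals $\log(d\sigma^2)$, as the method requires, precisely when

$$E(\log\varepsilon^2|X)=\log d\quad\text{for a constant } d>0. \tag{1.3}$$

They point to two advantages. Their Remark 3 suggests that the usual asymptotics may survive an infinite fourth moment, since only logarithmic moments should be needed for $\widehat\nu$. Their Remark 2 reports a smaller asymptotic variance than that of Fan and Yao under some $t$ errors.

We ask how far these advantages can be pushed, by any estimator, in the model (1.1) and (1.3). The answer turns on errors near zero, or inliers. Davidian and Carroll (1987) observed that logarithmic methods are sensitive to inliers and, under asymmetry, to estimation of the mean. We show that this sensitivity belongs to the estimation problem itself. Rare outliers can raise the variance near $x$ without appearing in the sample. Alone they would violate (1.3), but inliers allow an undetectable shift of the mean to restore it. As a result, an unknown mean of any given Hölder order can slow the minimax rate. To our knowledge, minimax rates under (1.3) have not been obtained before.

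Section 2 gives the rates and Section 3 the estimators that attain them. Section 4 treats the asymptotic variance when four moments exist. Section 5 contains the proofs.

## 2 Minimax Rates

For $\gamma\ge1$ put $k=\lceil\gamma\rceil-1$. Let $H(\gamma,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $L$ and whose $k$th derivative is $(\gamma-k)$-Hölder with constant $L$. Fix

$$x\in(0,1),\qquad \alpha\ge s\ge1,\qquad 2<q<4,\qquad 0<\zeta\le1,\qquad L\ge10 .$$

Let $\mathcal P$ be the class of laws of the form (1.1) that satisfy the following conditions.

**(A1)** $X$ has a density $p$ on $[0,1]$ with $1/L\le p\le L$;

**(A2)** $m\in H(\alpha,L)$ and $\log\sigma^2\in H(s,L)$;

**(A3)** $E(|\varepsilon|^q\,|X)\le L$;

**(A4)** equation (1.3) holds for some unknown $d$;

**(A5)** $P(|\varepsilon|\le v\,|X)\le Lv^\zeta$ for all $v>0$.

A conditional error density bounded by $L/2$ gives (A5) with $\zeta=1$. For every $\zeta$, each moment of $\log\varepsilon^2$ is bounded over $\mathcal P$; see Lemma 1 below.

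Write $\mathcal R_n(\mathcal P)=\inf\sup_{P\in\mathcal P}E_P|\widehat\sigma^2(x)-\sigma^2(x)|$, the infimum being over all estimators. Put $\kappa=1-2/q$ and

$$\psi_n=\begin{cases}n^{-\zeta\alpha/(2\alpha+1)},&\zeta\alpha>s,\\ n^{-\zeta s/(2s+\zeta)},&\zeta\alpha\le s,\ \zeta<1,\\ \{(\log n)^2/n\}^{s/(2s+1)},&\zeta=1,\ \alpha=s.\end{cases}$$

The main result is part (i) of the following theorem. The other two parts are benchmarks.

**Theorem 1.** (i) *Under (A1)–(A5),*

$$\mathcal R_n(\mathcal P)\asymp n^{-s/(2s+1)}+n^{-\kappa}+\min\big\{\psi_n,\ n^{-\kappa s/(s+\kappa)}\big\}. \tag{2.1}$$

(ii) *If in addition $m\equiv0$, the minimax risk is of order $n^{-s/(2s+1)}+n^{-\kappa}$.*

(iii) *If (A4) is dropped from the definition of $\mathcal P$, the minimax risk is of order $n^{-\kappa s/(s+\kappa)}$.*

With two derivatives, as in Chen, Cheng and Peng (2009), this reads as follows.

**Corollary 1.** *Let $\alpha=s=2$ and $10/3\le q<4$. Under (A1)–(A5) the minimax rate is $n^{-2/5}$ if $m\equiv0$. If $m$ is unknown, then*

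$$\mathcal R_n(\mathcal P)\asymp\begin{cases}n^{-2/5}(\log n)^{4/5},&\zeta=1,\\ n^{-2\zeta/(4+\zeta)},&2-4/q<\zeta<1,\\ n^{-2(q-2)/(3q-2)},&\zeta\le2-4/q.\end{cases}$$

**Remark 1.** In the setting of Corollary 1, no estimator attains $n^{-2/5}$ uniformly, although all logarithmic moments are bounded. In the last case the rate is that of Theorem 1(iii), so restriction (1.3) does not improve the rate at all. The laws that produce the third term of (2.1) share one value of $d$, so that term is also a lower bound for estimating $\nu(x)$. When $\zeta=1$, all the laws in our lower bounds have error densities bounded by $3$.

**Remark 2.** A smoother mean need not remove the loss. If $s=2$ and $\zeta\le4/5$, the rate (2.1) is polynomially slower than $n^{-2/5}$ for every $\alpha$ and every $q<4$.

**Remark 3.** The third term of (2.1) comes from errors whose conditional law varies with $X$. The model of Chen, Cheng and Peng (2009) permits this. We make no claim that this term persists when $\varepsilon$ is independent of $X$. Our bounds also concern uniform performance, not convergence at one fixed law.

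The lower bounds of Shen et al. (2020) use designs with many small gaps. The following weakening of (A1) admits such designs.

**(A1′)** $X$ has a density $p\le L$ on $[0,1]$ whose support $S$ contains $x$, and $P(|X-z|\le v)\ge v/L$ for all $z\in S$ and $0<v\le1$.

**Theorem 2.** *Let $\zeta<1$, let $\mathcal P'$ be defined by (A1′) and (A2)–(A5), and put*

$$r_n'=n^{-s/(2s+1)}+n^{-\kappa}+\min\big\{n^{-\zeta\alpha/(2\alpha+1)},\ n^{-\kappa s/(s+\kappa)}\big\}.$$

*Then $c\,r_n'(\log n)^{-2}\le\mathcal R_n(\mathcal P')\le C\,r_n'$ for some $c,C>0$ and all large $n$.*

**Remark 4.** In the middle case of Corollary 1, gaps lower the exponent from $2\zeta/(4+\zeta)$ to the strictly smaller number $\max\{2\zeta/5,\,2(q-2)/(3q-2)\}$. We do not determine the logarithmic factor in Theorem 2.

## 3 Rate Optimal Estimation

Splitting the data affects only constants, so we suppose that three independent samples of size $n$ are available. The estimators may depend on $\alpha,s,q,\zeta$ and $L$. Write

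$$\ell_u(y)=\log(y^2+u^2),\qquad \omega(u)=\begin{cases}u^\zeta,&\zeta<1,\\ u\log(1/u),&\zeta=1,\end{cases}\qquad a_n=n^{-\alpha/(2\alpha+1)}.$$

By Lemma 1 below, there is a known $L'\ge L$ such that $\nu$ and $\sigma^2$ belong to $H(s,L')$.

Let $\widehat m$ be the local polynomial estimator from the first sample, with degree $\lceil\alpha\rceil-1$ and bandwidth $n^{-1/(2\alpha+1)}$. Let $K_i(z;h)$ be the local polynomial weights of degree $\lceil s\rceil-1$ and bandwidth $h$ from the second sample. Both are specified in Lemma 2. Two familiar estimators are

$$\widehat\sigma_1^2(x)=\sum_iK_i\big(x;n^{-\kappa/(s+\kappa)}\big)\{Y_i-\widehat m(X_i)\}^2, \tag{3.1}$$

$$\widehat\nu_1(z)=\sum_iK_i\big(z;n^{-1/(2s+1)}\big)\,\ell_{a_n}\{Y_i-\widehat m(X_i)\}. \tag{3.2}$$

Any estimator of $\nu$ is truncated to $[-L',L']$ and turned into an estimator of $\sigma^2(x)$ by (1.2), with the sum taken over the third sample.

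These suffice when $\zeta\alpha>s$. When $\zeta\alpha\le s$ we need a different estimator of $\nu$. Put

$$\theta=\psi_n,\quad h=\theta^{1/s},\quad u=(nh)^{-1/2},\quad w=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+1)},\quad\delta=w^\alpha,\quad b=\frac{\log n}{n\theta^2}. \tag{3.3}$$

Let $\mathcal I(t)$ be the partition of $[0,1]$ into $\lceil1/t\rceil$ equal intervals. Let $\langle\cdot\rangle_I$ denote the average over observations of the second sample with $X_i\in I$, taken as zero if there are none. Fix a finite subset of $H(\alpha,L)\times H(s,L')$ that is $n^{-1}$-dense in the uniform norm. Call a pair $(\widetilde m,\widetilde\nu)$ in this subset *admissible* if, for a large constant $C_0$,

$$\big|\langle Y1(|Y|\le1/\delta)-\widetilde m(X)\rangle_I\big|\le C_0\delta\quad\text{for all }I\in\mathcal I(w), \tag{3.4}$$

$$\big|\langle\ell_u\{Y-\widetilde m(X)\}-\widetilde\nu(X)\rangle_I\big|\le C_0\theta\quad\text{for all }I\in\mathcal I(b). \tag{3.5}$$

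To each cell of $\mathcal I(h)$ attach a block $J_1,\dots,J_{2\lceil s\rceil}$ of consecutive cells containing it. For $z$ in that cell, set $\widehat\nu_2(z)=\widetilde\nu(z)$, where $(\widetilde m,\widetilde\nu)$ is an admissible pair minimizing

$$\max_l\big|\langle Y-\widetilde m(X)\rangle_{J_l}\big|. \tag{3.6}$$

Set $\widehat\nu_2=0$ if no pair is admissible.

Residual constraints on several scales are a known device; see Davies and Kovac (2001). Here they are combined with the intermediate value theorem. The mean need not be estimable to accuracy $u$ at any specified point. But $\widetilde m-m$ has an average of order $u$ on each $J_l$, so it is of order $u$ at some unknown point of $J_l$. Constraint (3.5) forces $\widetilde\nu$ to be accurate near that point, and smoothness carries the accuracy to $z$. If the design has gaps, the point may fall in one of them, which explains Theorem 2. The estimator $\widehat\nu_2$ is meant to establish the rate, not for computation.

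## 4 Asymptotic Variance

Now suppose that the fourth moment is finite. Let $f$ be an even, positive, continuous density that vanishes at infinity, with variance one and $\bar\lambda^2=\int(y^2-1)^2f(y)\,dy<\infty$. Standardized $t$ densities with more than four degrees of freedom are examples.

We say that a sequence of laws $P_n$ of the form (1.1) *approaches $f$* if $X$ is uniform on $[0,1]$, (A2) holds with $\alpha=s=2$, (A4) holds, and, uniformly in $z$,

$$m(z)\to0,\quad\sigma(z)\to1,\quad\sup_y|f_n(y|z)-f(y)|\to0,\quad E(\varepsilon^4|X=z)\to\int y^4f(y)\,dy.$$

Here $f_n(\cdot|z)$ is the conditional density of $\varepsilon$. Let $W$ be bounded and compactly supported with $\int W=1$, put $R(W)=\int W^2$, and let $h$ be a positive constant times $n^{-1/5}$.

**Theorem 3.** *Suppose that an estimator and a number $V>0$ satisfy*

$$\sqrt{nh}\Big\{\widehat\sigma^2(x)-\int W(t)\,\sigma^2(x+ht)\,dt\Big\}\xrightarrow{d}N(0,V) \tag{4.1}$$

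*along every sequence that approaches $f$. Then $V\ge\bar\lambda^2R(W)$. Some estimator satisfies (4.1) along all such sequences with $V=\bar\lambda^2R(W)$.*

**Remark 5.** The bound is the asymptotic variance of Fan and Yao (1998). Thus the smaller variance reported for logarithms under some $t$ errors cannot hold in the locally uniform sense (4.1), even though (1.3) holds exactly along the sequences. Since $W$ may take negative values, the theorem also covers the combinations of shifted kernels that arise from the variance reduction of Cheng, Peng and Wu (2007).

## 5 Proofs

Throughout, $n$ is large, $c$ and $C$ are positive constants that depend only on the fixed parameters, and $Z=\sigma(X)\varepsilon$. We use Bernstein's inequality and the inequality of von Bahr and Esseen (1965): $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ for independent centered variables and $1\le r\le2$.

### 5.1 Three lemmas

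Put $\varrho_u(y)=(y^2+u^2)^{1/2}$.

**Lemma 1.** *Under (A2)–(A5), for $0<u\le1/e$,*

$$0\le E\{\ell_u(Z)|X\}-\nu(X)\le Cu^\zeta,\qquad E\{u/\varrho_u(Z)|X\}\le C\omega(u), \tag{5.1}$$

*and $E[\exp\{\zeta|\ell_u(Z)|/4\}|X]\le C$. The last bound also holds for $u=0$, so $|\log d|\le C$. Moreover, for all real $y$ and $|t|\le\beta u$,*

$$|\ell_u(y-t)-\ell_u(y)|\le2\beta(1+\beta)\,u/\varrho_u(y). \tag{5.2}$$

**Proof.** The two quantities in (5.1) equal

$$\int_0^\infty\frac{2P(|Z|\le uv|X)}{v(1+v^2)}\,dv\qquad\text{and}\qquad\int_0^\infty\frac{vP(|Z|\le uv|X)}{(1+v^2)^{3/2}}\,dv .$$

The probability is at most $\min\{1,C(uv)^\zeta\}$, which gives (5.1). The exponential is at most $(1+Z^2)^{\zeta/4}+|Z|^{-\zeta/2}$, whose conditional mean is bounded.

For (5.2), note that $\varrho_u$ is 1-Lipschitz and at least $u$. The left side is therefore at most $2|t|/\min\{\varrho_u(y),\varrho_u(y-t)\}$, and $\varrho_u(y)\le(1+\beta)\varrho_u(y-t)$. ∎

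The next lemma is the usual local polynomial bound (cf. Tsybakov, 2009, Section 1.6). We state it under (A1′), which (A1) implies.

**Lemma 2.** *Assume (A1′), $\gamma\ge1$ and $n^{-1/2}\le h\le1$. There are weights $K_i=K_i(z;h)$, depending only on the design points, such that for $z\in S$ and $g\in H(\gamma,L')$,*

$$\max_i|K_i|\le\frac C{nh},\qquad\sum_i|K_i|\le C,\qquad E\Big\{\sum_iK_ig(X_i)-g(z)\Big\}^2\le Ch^{2\gamma}.$$

**Proof.** Let $U(t)=(1,t,\dots,t^{\lceil\gamma\rceil-1})^T1(|t|\le1)$, $U_i=U\{(X_i-z)/h\}$ and $\Sigma=(nh)^{-1}\sum U_iU_i^T$. Then $E\Sigma=\int UU^T(t)\,p(z+ht)\,dt$. The functions on $[-1,1]$ with values in $[0,L]$ and integral at least $1/L$ form a weak-star compact set, and each gives a positive definite matrix. So the eigenvalues of $E\Sigma$ lie in $[2c_0,1/(2c_0)]$ for some $c_0>0$.

If the eigenvalues of $\Sigma$ lie in $[c_0,1/c_0]$, let $K_i$ be the first coordinate of $(nh)^{-1}\Sigma^{-1}U_i$. Otherwise let all $K_i=0$; by Bernstein's inequality this has probability at most $Ce^{-cnh}$. The first two bounds follow because the window contains $nh\Sigma_{11}$ points. In the first case the weights reproduce polynomials of degree below $\lceil\gamma\rceil$, and Taylor's formula gives the third bound. ∎

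**Lemma 3.** *Let $\gamma\ge1$ and $g\in H(\gamma,2L')$. Suppose that an interval $J\subset[0,1]$ of length $t$ contains $\lceil\gamma\rceil$ points, at mutual distances at least $ct$, where $|g|\le\eta$. Then on $J$ we have $|g|\le C(\eta+t^\gamma)$, and $g$ has Lipschitz constant at most $C(\eta+t^\gamma)/t$.*

**Proof.** Subtract the Taylor polynomial of degree $\lceil\gamma\rceil-1$ at a point of $J$. The remainder is bounded by $Ct^\gamma$ and has Lipschitz constant at most $Ct^{\gamma-1}$. The polynomial is at most $\eta+Ct^\gamma$ in absolute value at the given points, and Lagrange's interpolation formula bounds it and its derivative on $J$. ∎

### 5.2 Upper bounds in Theorems 1 and 2

The first three steps use only (A1′) in place of (A1). By Lemma 2,

$$\sup_{z\in S}E\{\widehat m(z)-m(z)\}^2\le Ca_n^2\le Cn^{-2/3}. \tag{5.3}$$

For an observation in the second or third sample, write $\Delta_i=\widehat m(X_i)-m(X_i)$. Then $\widehat r_i=Z_i^2-2Z_i\Delta_i+\Delta_i^2$, and $\Delta_i$ is independent of $Z_i$ given $X_i$.

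**The estimator (3.1).** Let $h=n^{-\kappa/(s+\kappa)}$. The von Bahr–Esseen inequality with $r=q/2$, applied given the design, yields

$$E\Big|\sum_iK_i\{Z_i^2-\sigma^2(X_i)\}\Big|\le C(nh)^{-\kappa}.$$

The smoothing error is $O(h^s)$. The terms in $Z_i\Delta_i$ are conditionally centered and contribute $O\{a_n(nh)^{-1/2}\}$. The terms in $\Delta_i^2$ contribute $O(a_n^2)$. Hence, without using (A4),

$$E|\widehat\sigma_1^2(x)-\sigma^2(x)|\le Cn^{-\kappa s/(s+\kappa)}. \tag{5.4}$$

**The normalization (1.2).** Suppose that $\widehat\nu$ depends on the first two samples, $|\widehat\nu|\le L'$, and $\sup_{z\in S}E|\widehat\nu(z)-\nu(z)|\le\eta_n$. In the average in (1.2), replacing $\widehat r_i$ by $Z_i^2$ costs $O(a_nn^{-1/2}+a_n^2)$ in mean absolute value. Replacing $\widehat\nu$ by $\nu$ then costs $O(\eta_n)$. What remains is $(nd)^{-1}\sum\varepsilon_i^2$, whose mean absolute distance from $1/d$ is $O(n^{-\kappa})$ by the von Bahr–Esseen inequality. Therefore

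$$E|\widehat\sigma^2(x)-\sigma^2(x)|\le C(\eta_n+n^{-\kappa}). \tag{5.5}$$

**The estimator (3.2).** Apply (5.2) with $u=a_n$ and $\beta=|\Delta_i|/a_n$. By (5.1), (5.3) and conditional independence, replacing $\ell_u(Z_i-\Delta_i)$ by $\ell_u(Z_i)$ costs $O\{\omega(a_n)\}$. By Lemma 1, $\ell_u(Z_i)$ has bounded conditional variance, and its conditional mean is within $Cu^\zeta$ of $\nu(X_i)$. Lemma 2 gives

$$\sup_{z\in S}E|\widehat\nu_1(z)-\nu(z)|\le C\{n^{-s/(2s+1)}+\omega(a_n)\}. \tag{5.6}$$

If $m\equiv0$, we smooth $\log Y_i^2$ instead and the term $\omega(a_n)$ disappears.

Bounds (5.4)–(5.6) prove the upper bounds in Theorem 2 and in Theorem 1(ii) and (iii). They also prove the upper bound in Theorem 1(i) when $\zeta\alpha>s$. For this, note that $\omega(a_n)=o(n^{-s/(2s+1)})$ if $\zeta=1$ and $\alpha>s$.

**The estimator $\widehat\nu_2$.** Assume (A1) and $\zeta\alpha\le s$, and use the notation (3.3). By (5.4) and (5.5) it remains to show that

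$$\sup_zE|\widehat\nu_2(z)-\nu(z)|\le C\theta. \tag{5.7}$$

We first check that

$$\omega(u)\asymp\theta,\qquad b=o(h),\qquad b\delta/w\le Cu. \tag{5.8}$$

The first relation follows from the definition of $\psi_n$, and the second from $b/h=u^2\theta^{-2}\log n$. Since $n^{-1}\log n=\delta^2w$, the third is equivalent to $\delta^3\le C\theta^2u$.

- If $\zeta<1$, then $\theta^2u=n^{-s(2\zeta+1)/(2s+\zeta)}$ and $\delta^3\le(n^{-1}\log n)^{3s/(2s+1)}$. The claim follows from $3(2s+\zeta)-(2\zeta+1)(2s+1)=(1-\zeta)(4s-1)>0$.
- If $\zeta=1$, then $\alpha=s$ and $\theta^2u\asymp\delta^3(\log n)^{(s-1)/(2s+1)}$. The claim follows from $s\ge1$.

Let $\Omega$ be the event that every cell $I$ of the three partitions contains at least $n|I|/(2L)$ design points, and that

$$\big|\langle Y1(|Y|\le1/\delta)-m(X)\rangle_I\big|\le C_1\delta\quad\text{for }I\in\mathcal I(w), \tag{5.9}$$

$$\big|\langle\ell_u(Z)-\nu(X)\rangle_I\big|\le C_1\theta,\qquad\langle u/\varrho_u(Z)\rangle_I\le C_1\theta\quad\text{for }I\in\mathcal I(b). \tag{5.10}$$

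For $C_1$ large, $P(\Omega^c)\le C/n$. Indeed, there are $O(n)$ cells and all have $n|I|/\log n\to\infty$, which settles the counts. Given the design, apply Bernstein's inequality in each cell. In (5.9) the truncation bias is $O(\delta)$, the summands are $O(1/\delta)$ with bounded variance, and $nw\delta^2=\log n$. In (5.10) the conditional means are $O(\theta)$ by (5.1) and (5.8), the summands have a bounded exponential moment, and $nb\theta^2=\log n$.

Take $C_0=2C_1$ and work on $\Omega$. The function $\ell_u$ is $u^{-1}$-Lipschitz and $(nu)^{-1}=o(\theta)$. So a member of the finite set within $1/n$ of $(m,\nu)$ is admissible. Let $(\widetilde m,\widetilde\nu)$ be the minimizer of (3.6), and put

$$\Delta=\widetilde m-m,\qquad\Xi=\max_l|\langle Z\rangle_{J_l}|.$$

Minimality and the bounds on the counts give

$$|\langle\Delta(X)\rangle_{J_l}|\le2\Xi+n^{-1},\qquad E(\Xi^21_\Omega)\le Cu^2. \tag{5.11}$$

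We now use three times the fact that a continuous function takes its average $\langle\cdot\rangle_I$ at some point of $I$.

First, by (3.4) and (5.9), every cell of $\mathcal I(w)$ contains a point where $|\Delta|\le3C_1\delta$. Apply Lemma 3 to each block of $2\lceil\alpha\rceil$ consecutive cells, with points from alternate cells. This shows that $\Delta$ has Lipschitz constant at most $C\delta/w$ on $[0,1]$. By (5.8), it varies by at most $Cu$ on each cell of $\mathcal I(b)$.

Secondly, by (5.11), each $J_l$ contains a point where $|\Delta|\le2\Xi+n^{-1}$. Let $I_l\in\mathcal I(b)$ contain that point. Throughout $I_l$ we have $|\Delta|\le\beta u$, where $\beta=C+2\Xi/u\ge1$. Then (5.2), (5.10) and (3.5) give

$$|\langle\widetilde\nu(X)-\nu(X)\rangle_{I_l}|\le\{3+2\beta(1+\beta)\}C_1\theta\le C\beta^2\theta .$$

Thirdly, each $I_l$ therefore contains a point where $|\widetilde\nu-\nu|\le C\beta^2\theta$. Since $b=o(h)$, the $\lceil s\rceil$ points with $l$ odd are at least $h/4$ apart and within $Ch$ of $z$. Lemma 3 gives

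$$|\widetilde\nu(z)-\nu(z)|\le C(\beta^2\theta+h^s).$$

Now $h^s=\theta$, $E(\beta^21_\Omega)\le C$ by (5.11), and the error is bounded on $\Omega^c$. This proves (5.7). ∎

### 5.3 Lower bounds in Theorems 1 and 2

The letters $\theta,h,w,\delta$ are now chosen afresh. Suppose that $\sigma^2(x)=1$ under one prior on the class and $\sigma^2(x)=e^\theta$ under another. If the two laws of the sample are within total variation distance $1/2$, then the minimax risk is at least $\theta/4$ by Le Cam's argument. For product laws this distance is at most $(n\mathsf H^2)^{1/2}$, where $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ refers to one observation (Tsybakov, 2009, Chapter 2).

Fix a smooth function $B$ with $1_{[-1,1]}\le B\le1_{[-2,2]}$ and put $\phi(z)=B\{2(z-x)/h\}$. Then $\theta\phi\in H(s,L)$ whenever $\theta\le ch^s$ with $c$ small. We specify a hypothesis through the conditional law of $Y$ given $X=z$, and write $Q(g)=\int g\,dQ$.

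**Adjusting four moments.** Let $D=[3/4,5/4]$ and

$$v_\mu(y)=\big(1,\ y,\ y^2,\ \log(y-\mu)^2\big)^T.$$

For $y\in D$ and complex $|\mu|\le1/4$, read the last entry as $2\operatorname{Log}(y-\mu)$. The matrix $\Sigma(\mu)=\int_Dv_\mu v_0^T\,dy$ is positive definite at $\mu=0$. So it has a bounded holomorphic inverse on a fixed disc about zero, to which $\mu$ is confined below. For a vector $\mathbf e$, let $\Gamma(\mu,\mathbf e)$ be the measure on $D$ with density $v_0^T\Sigma(\mu)^{-1}\mathbf e$. Then

$$\Gamma(\mu,\mathbf e)(v_\mu)=\mathbf e. \tag{5.12}$$

Its density is bounded by $C|\mathbf e|$ and differs from that of $\Gamma(0,\mathbf e)$ by at most $C|\mu||\mathbf e|$.

Let $F$ be the uniform law on $\{\sqrt{3/7}\le|y|\le2\sqrt{3/7}\}$. It has mean zero and variance one, and $F(|y|^q)<3$. Its support contains $D$, and its density there is a constant below $0.8$. Put $\log d_0=F(\log y^2)$.

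**Outliers.** Let $\theta\to0$ and $T=\theta^{-1/(q-2)}$, and let $F_T$ be $F$ dilated by the factor $T$. For $0\le\tau\le\theta$ and real $\mu$, put $O_\tau=(e^\tau-1)T^{-2}F_T$ and

$$O_{\tau,\mu}=O_\tau+\Gamma\big(\mu,\ (0,0,e^\tau-1,0)^T-O_\tau(v_\mu)\big).$$

By (5.12),

$$O_{\tau,\mu}(v_\mu)=(0,0,e^\tau-1,0)^T. \tag{5.13}$$

The measure $O_\tau$ has mass at most $2\theta^{1/\kappa}$, $q$th absolute moment at most $3+o(1)$, and density $o(1)$. The correction on $D$ has density $O(\theta^{1/\kappa}\log T)$. Consequently, adding $O_{\tau,\mu}$ to a law whose density is bounded below on $D$ gives another law, at squared Hellinger distance at most $C\theta^{1/\kappa}$. Hiding variance in rare outliers is the standard argument for heavy tailed means; see Devroye et al. (2016).

**The benchmark bounds.** Let $X$ be uniform and $m\equiv0$. Compare the conditional law $F$ with each of the following.

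1. $F+\Gamma\{0,(0,0,e^\tau-1,\tau)^T\}$ with $\tau=\theta\phi(z)$. Here (A4) holds with $d=d_0$, and $\mathsf H^2\le Ch\theta^2$. Take $h=n^{-1/(2s+1)}$ and $\theta=ch^s$.
2. $F+O_{\theta,0}$ for every $z$. Here (A4) holds because $\varepsilon$ is independent of $X$, and $\mathsf H^2\le C\theta^{1/\kappa}$. Take $\theta=cn^{-\kappa}$.
3. $F+O_{\theta\phi(z),0}$. Here $\mathsf H^2\le Ch\theta^{1/\kappa}$. Take $h=n^{-\kappa/(s+\kappa)}$ and $\theta=ch^s$.

In each case the error density is at most one and the $q$th absolute moment is at most $6+o(1)$, so (A3) and (A5) hold. For small $c$ we have $n\mathsf H^2\le1/4$. The first two comparisons give the lower bound in Theorem 1(ii), and hence the first two terms of (2.1) and of $r_n'$. The third gives the lower bound in Theorem 1(iii).

**Inliers.** Suppose that a positive measure $M$ on $[-1,1]$, a number $A$ and two finite sets $\mathcal V_0,\mathcal V_1\subset\mathbb R$ satisfy

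$$M([y_0-v,y_0+v])\le2v^\zeta\ \text{ for all } y_0 \text{ and } v>0,\qquad M\{\log(y-\mu)^2\}=A+j\theta\ \text{ for }\mu\in\mathcal V_j. \tag{5.14}$$

Suppose also that $M(1)$, $A$, $\theta$ and $\max\{|\mu|:\mu\in\mathcal V_0\cup\mathcal V_1\}$ tend to zero. Put

$$\mathbf e(\mu)=\big(0,\ \mu,\ \mu^2,\ \log d_0-F\{\log(y-\mu)^2\}\big)^T. \tag{5.15}$$

The last entry equals $-2F\{\operatorname{Log}(1-\mu/y)\}$. So $\mathbf e(\mu)$ extends holomorphically near zero and is $O(|\mu|)$. For $0\le t\le1$ define

$$Q_{t,\mu}=F+tM+\Gamma\Big(\mu,\ \mathbf e(\mu)-t\big(M(1),M(y),M(y^2),A\big)^T\Big).$$

For real $\mu\to0$ this is a probability law with density at least $1/2$ on $D$. For complex $\mu$, the difference $Q_{t,\mu}-Q_{t,0}$ is supported on $D$ and has total mass zero. Its density is holomorphic in $\mu$ and bounded by $C|\mu|$.

If $\mu\in\mathcal V_j$, or if $t=0$ and $\mu$ is real, then (5.12)–(5.14) give

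$$(Q_{t,\mu}+O_{jt\theta,\mu})(v_\mu)=\big(1,\ \mu,\ \mu^2+e^{jt\theta},\ \log d_0+jt\theta\big)^T. \tag{5.16}$$

This law therefore has mean $\mu$ and variance $e^{jt\theta}$, and its standardized version satisfies $E\log\varepsilon^2=\log d_0$ exactly. Its $q$th absolute moment is at most $6+o(1)$. Apart from $tM$, its density is at most one. With (5.14), this verifies (A3) and (A5).

For a given mean function $m$, hypothesis $j\in\{0,1\}$ will use the conditional law

$$Q_{\phi(z),m(z)}+O_{j\theta\phi(z),m(z)}. \tag{5.17}$$

By (5.16), it has log-variance $j\theta\phi$ and satisfies (A4), provided that $m(z)\in\mathcal V_j$ at every point $z$ of the design support with $\phi(z)>0$.

**Completion of the proof of Theorem 1.** Let $X$ be uniform, and put

$$\eta=\min\{\psi_n,n^{-\kappa s/(s+\kappa)}\},\qquad h=\eta^{1/s},\qquad\theta=c\eta,$$

$$w=\max\{\psi_n^{1/s},n^{-1/(2\alpha+1)}\},\qquad\delta=c'(nw)^{-1/2}.$$

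Then $h\le w$ and $\delta\le c'w^\alpha$. In each of the three cases defining $\psi_n$, $\omega\{(nw)^{-1/2}\}$ is at least a constant multiple of $\psi_n$. So for any fixed $c'$ we can choose $c$ small enough that $\theta\le\omega(\delta)$.

If $\zeta<1$, let $M^\circ$ be $\delta^{\zeta-1}$ times Lebesgue measure on $[-\delta,0]$. If $\zeta=1$, let it be Lebesgue measure on $[-\sqrt\delta,0]$. It satisfies the first part of (5.14). Let $G=M^\circ\{\log(y-\delta)^2-\log y^2\}$. In the two cases respectively,

$$G=2\delta^\zeta\int_0^1\log(1+1/t)\,dt\ge\delta^\zeta,\qquad G\ge2\int_0^{\sqrt\delta}\frac{\delta}{y+\delta}\,dy\ge\delta\log(1/\delta). \tag{5.18}$$

Thus $G\ge\theta$, and $M=(\theta/G)M^\circ$ satisfies (5.14) with $\mathcal V_0=\{0\}$ and $\mathcal V_1=\{\delta\}$. Both $M(1)$ and $A=M(\log y^2)$ tend to zero.

Under hypothesis $j$, use (5.17) with $m(z)=j\delta B\{(z-x)/w\}$. This function belongs to $H(\alpha,L)$ for small $c'$, and it equals $j\delta$ wherever $\phi>0$. So both laws belong to $\mathcal P$. Moreover,

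$$n\mathsf H^2\le Cn(w\delta^2+h\theta^{1/\kappa})\le C(c'^2+c^{1/\kappa}),$$

which is at most $1/4$ for small $c'$ and $c$. Hence $\mathcal R_n(\mathcal P)\ge c\eta/4$. ∎

**Completion of the proof of Theorem 2.** We use priors with matching moments, a method applied to nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999) and to variance functions by Wang et al. (2008). As in Shen et al. (2020), the design is placed where the mean is flat. Put

$$w=n^{-1/(2\alpha+1)},\quad a=c'w^\alpha,\quad k=2\lceil\log n\rceil,\quad\eta=\min\{a_n^\zeta(\log n)^{-2},n^{-\kappa s/(s+\kappa)}\},$$

and let $h=\eta^{1/s}$ and $\theta=c\eta$.

Let $z_l=x+4lw$ for integers $l$. Let $X$ be uniform on the union $S$ of those cells $[z_l-w,z_l+w]$ that lie in $[0,1]$. Its density on $S$ tends to $2$. For $z\in S$, the set $S\cap[z-v,z+v]$ has length at least $\min(v,2w)$, and at least $v/4$ when $16w<v\le1$. So (A1′) holds.

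Let $M^\circ$ be the image under $y=a\cos\xi$ of the measure

$$\pi^{-1}(a/k)^\zeta(1-\cos k\xi)\,d\xi,\qquad0<\xi<\pi.$$

Its mass is $(a/k)^\zeta$. Since $k$ is even, $1-\cos k\xi\le2|\sin(k\xi/2)|\le k\sin\xi$, so its density is at most $\pi^{-1}(a/k)^{\zeta-1}$. These two bounds give the first part of (5.14). The classical Fourier expansion

$$\log|\cos\xi-\cos\xi'|=-\log2-\sum_{r\ge1}\frac2r\cos r\xi\,\cos r\xi'$$

yields

$$M^\circ\{\log(y-a\cos\xi')^2\}=(a/k)^\zeta\Big\{2\log(a/2)+\frac2k\cos k\xi'\Big\}. \tag{5.19}$$

Let $\Pi_j$ be the law of $a\cos\{(2U+1-j)\pi/k\}$, where $U$ is uniform on $\{0,\dots,k-1\}$, and let $\mathcal V_j$ be its support. By (5.19), the logarithmic integral is constant on each $\mathcal V_j$, and its value on $\mathcal V_1$ exceeds that on $\mathcal V_0$ by $G=4a^\zeta k^{-1-\zeta}$. For small $c$ we have $G\ge\theta$. So $M=(\theta/G)M^\circ$ satisfies (5.14), with $M(1)\to0$ and $A\to0$.

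The average of a trigonometric polynomial of degree below $k$ over $k$ equally spaced points of the circle is its constant term. Hence $\Pi_0$ and $\Pi_1$ have the same moments of all orders below $k$.

Under hypothesis $j$, draw $\mu_l$ independently from $\Pi_j$ and use (5.17) with

$$m(z)=\sum_l\mu_lB\{(z-z_l)/w\}.$$

This function equals $\mu_l$ on the $l$th cell and belongs to $H(\alpha,L)$ for small $c'$. So each resulting law is in $\mathcal P'$. Let $\mathbf P_j$ be the mixture law of the sample, and let $\mathbf P_1'$ be defined like $\mathbf P_1$ but without the outlier term in (5.17). By convexity,

$$\mathrm{TV}(\mathbf P_1,\mathbf P_1')\le(Cnh\theta^{1/\kappa})^{1/2}\le1/4$$

for small $c$.

To compare $\mathbf P_0$ and $\mathbf P_1'$, condition on the design. The cells are then independent. For a cell containing $N$ observations put

$$\Lambda(\mu)=\prod_i\frac{dQ_{\phi(X_i),\mu}}{dQ_{\phi(X_i),0}}(Y_i)=\sum_{r\ge0}\Lambda_r\mu^r,$$

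the product being over the cell. Under $\prod_iQ_{\phi(X_i),0}$, each factor is one plus a centered variable bounded by $C|\mu|$. Hence $E|\Lambda(\mu)|^2\le\exp(CN|\mu|^2)$ for complex $\mu$ near zero. Cauchy's formula on the circle $|\mu|=ea$ gives

$$E|\Lambda_r|\le(ea)^{-r}\exp(CNa^2).$$

Since the moments of order below $k$ agree, the $L^1$ distance between the two mixtures for this cell is at most

$$2\sum_{r\ge k}a^rE|\Lambda_r|\le4e^{-k}\exp(CNa^2).$$

Now $N$ is binomial with success probability at most $5w$, and $nwa^2=c'^2$. So $E\exp(CNa^2)\le C$. Summing over at most $n$ cells gives $\mathrm{TV}(\mathbf P_0,\mathbf P_1')\le Cne^{-k}\to0$. Thus $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le1/2$, and $\mathcal R_n(\mathcal P')\ge c\eta/4$. ∎

### 5.4 Proof of Theorem 3

Let $F$ now be the law with density $f$. Put $\log d_0=F(\log y^2)$, and define $\mathbf e(\mu)$ by (5.15) for real $\mu$. Because $f$ is even and bounded,

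$$\big|F\{\log(y-\mu)^2\}-\log d_0\big|=\Big|\int\log|1-\mu^2/y^2|\,f(y)\,dy\Big|\le|\mu|\,\sup f\int\big|\log|1-t^{-2}|\big|\,dt .$$

The last integral is finite, so again $\mathbf e(\mu)=O(|\mu|)$.

Choose a bounded, even, compactly supported $g$ with $F(g)=0$ and $F(y^2g)=1$. By approximating $(y^2-1)/\bar\lambda^2$ in $L^2(F)$, we can make $F(g^2)$ arbitrarily close to $1/\bar\lambda^2$. Choose also a smooth function $\varphi$ supported in some interval $[-C_2,C_2]$. Put

$$\theta=c(nh)^{-1/2},\quad\delta=\frac{\theta}{\sqrt{\log n}},\quad\tau(z)=\theta\varphi\Big(\frac{z-x}h\Big),\quad\mu(z)=\delta B\Big(\frac{z-x}{C_2h}\Big).$$

For small $c$, both $\tau$ and $\mu$ belong to $H(2,L)$. Also $\mu(z)=\delta$ wherever $\tau(z)\ne0$.

Define the signed measure $R_z=(e^{\tau(z)}-1)\,gF$ and the number $\gamma_z=\tau(z)-R_z\{\log(y-\delta)^2\}=O(\theta)$. Let $G$ be as in (5.18) for $\zeta=1$. Let $M_z$ be $|\gamma_z|/G$ times Lebesgue measure, on $[-\sqrt\delta,0]$ if $\gamma_z\ge0$ and on $[\delta,\delta+\sqrt\delta]$ otherwise. Reflection about $\delta/2$ exchanges these intervals, so in both cases

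$$M_z\{\log(y-\delta)^2-\log y^2\}=\gamma_z .$$

By (5.18), the density of $M_z$ is $O\{(\log n)^{-1/2}\}$. Consider the conditional laws

$$Q^0_z=F+M_z-\Gamma\{0,M_z(v_0)\},$$

$$Q^1_z=F+M_z+R_z+\Gamma\big\{\mu(z),\ \mathbf e(\mu(z))-M_z(v_0)\big\}.$$

They are positive because $f$ is bounded below on $D$. By (5.12), they have means $0$ and $\mu(z)$ and variances $1$ and $e^{\tau(z)}$, and both satisfy (1.3) with $d=d_0$. Their densities differ from $f$ by a uniformly vanishing amount on a fixed compact set, and equal $f$ elsewhere. As $f$ is continuous and vanishes at infinity, both sequences approach $f$.

The density of $Q_z^0$ is at least $\{1-o(1)\}f$. The measure $Q_z^1-Q_z^0-R_z$ has density $O(\delta)=o(\theta)$, is supported on $D$, and vanishes for $|z-x|>2C_2h$. So the chi-squared divergence for one observation satisfies

$$\limsup_n\,n\chi^2\le c^2F(g^2)\int\varphi^2=:\mathcal J .$$

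The divergence between the two samples therefore has upper limit at most $e^{\mathcal J}-1$.

By (4.1), $\sqrt{nh}\{\widehat\sigma^2(x)-1\}$ converges to $N(0,V)$ along the first sequence and to $N(c\int W\varphi,V)$ along the second. The divergence between these limits is $\exp\{c^2(\int W\varphi)^2/V\}-1$. Chi-squared divergence does not increase on passing to a statistic, and it is jointly lower semicontinuous under weak convergence. Hence

$$V\ge\frac{(\int W\varphi)^2}{F(g^2)\int\varphi^2}.$$

Letting $\varphi\to W$ in $L^2$ and $F(g^2)\to1/\bar\lambda^2$ gives $V\ge\bar\lambda^2R(W)$.

For attainment, let $W_i=W\{(X_i-x)/h\}/\sum_jW\{(X_j-x)/h\}$, with $W_i=0$ if the denominator vanishes. Take

$$\widehat\sigma^2(x)=\sum_iW_iY_i^2-\Big(\sum_iW_iY_i\Big)^2 ,$$

which is unchanged when $m(x)$ is subtracted from every $Y_i$. Along any sequence approaching $f$, we have $m\to0$ uniformly and $m\in H(2,L)$, so $m'\to0$ uniformly. Thus $m(X_i)-m(x)=o(h)$ in the window. Since $h^2\asymp(nh)^{-1/2}$,

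$$\widehat\sigma^2(x)=\sum_iW_i\sigma^2(X_i)+\sum_iW_i\sigma^2(X_i)(\varepsilon_i^2-1)+o_p\{(nh)^{-1/2}\}.$$

Because $\sigma^2\to1$ uniformly, Chebyshev's inequality shows that the first sum equals $\int W(t)\sigma^2(x+ht)\,dt+o_p\{(nh)^{-1/2}\}$. By Scheffé's lemma, $y^4f_n(y|z)\to y^4f(y)$ in $L^1$, uniformly in $z$. So the second sum satisfies Lindeberg's condition given the design, and (4.1) holds with $V=\bar\lambda^2R(W)$. ∎
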